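# One Square Is Enough: A Short Proof of the Optimality of Reset and Discard (ReD)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reset-and-Discard (ReD) shares the attempts of a language model among many problems by dropping each solved problem and moving on after $\tau$ failures. Meir et al. proved that, for any distribution of difficulties, the mean number of attempts per solution is nondecreasing in $\tau$, and that $\tau=1$ remains optimal under verifier noise. We derive both results from a one-line identity. If every attempt is charged a fixed price, the mean profit of an attempt is a nonnegative multiple of the preceding profit, minus a mean square. A loss is therefore never followed by a profit, and each result follows by choosing the price. A count of attempts then gives optimality at every budget, for finite and infinite pools. The proofs use no outside result.

## 1 Introduction

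When the answers of a large language model (LLM) can be checked automatically, a failed problem can be tried again. The benefit of $k$ tries is measured by pass@$k$, the chance that at least one succeeds [1, 2]. A user with many problems and one budget needs a different measure, coverage@cost, the mean number of distinct problems that the budget solves.

Meir et al. [3] introduced **Reset-and-Discard (ReD)** for this setting. It cycles through the problems in a fixed order, gives each at most $\tau$ attempts per visit, and removes those that are solved. Without resetting it becomes solve-to-completion (STC). Their main theorem states that the mean cost of a solution is nondecreasing in $\tau$. Their proof expands a difference of two ratios, reweights the difficulty distribution, identifies a covariance, and applies Chebyshev's sum inequality to an auxiliary monotone function. A second covariance argument treats imperfect verifiers.

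The formula for the mean cost comes from the theory of restart [4, 5]. Eliazar and Reuveni [6] expressed it as a weighted average of reciprocal hazard rates, and Proschan [7] showed that mixing constant hazard rates produces a decreasing one. Together, in discrete time, these give the shortest earlier route to the theorem that we know. The work closest to ours is that of Flynn and Pilyugin [8], who compare restart with no restart through the signs of certain partial sums. Up to scaling and indexing, theirs are the sums used below at one particular price.

ReD also has a counterpart in queueing, where the job that has received the least service goes first. For decreasing hazard rates, Righter and Shanthikumar [9] proved that this rule is best and that serving to completion is worst, even in the stochastic order (see [10, Theorem 3.1]). The perfect-verifier case of our finite-pool statements is thus known. Bae [11] recently discussed the same rule for LLMs as an index policy.

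Our contribution is a simpler proof, in three parts: (1) One identity gives the monotonicity in $\tau$, including strictness. (2) The same identity covers imperfect verifiers. (3) A direct count gives optimality at every budget, without an index theorem or an induction on the budget.

Section 2 shows the idea on an example, Section 3 derives the identity, and Section 4 states the results. Section 5 compares the proofs. The main theorem is proved in Supplementary Note 1, and its extensions in Supplementary Notes 2 and 3.

## 2 An illustrative example

Suppose that half of the problems have success probability $3/4$ per attempt and half have $1/4$. Resetting after two failures then costs $24/11$ attempts per solution. Pay $1$ for a solution and charge $r=11/24$ for an attempt, so that this policy exactly breaks even. Per problem drawn, the first three attempts contribute the following.

| Attempt | Probability that it is needed | Mean payment | Mean profit |
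|---|---|---|---|
| First | $1$ | $1/2$ | $1/24$ |
| Second | $1/2$ | $3/16$ | $-1/24$ |
| Third | $5/16$ | $3/32$ | $-19/384$ |

The first two profits sum to zero, so they cannot both be positive. We will see that once a profit is nonpositive, so is every later one. Allowing a third attempt therefore cannot help, and indeed it raises the cost to $58/25$ attempts per solution. The general proof is this same argument.

## 3 Mapping pass@*k* to a sequence of profits

### 3.1 The mean cost of a solution

We keep the model and notation of [3]. Each problem has an unknown success probability $p$, drawn independently from a distribution $\mathcal P$ on $[0,1]$. Given $p$, attempts are independent and fail with probability $q=1-p$. We call $\mathcal P$ *non-degenerate* if it is not a point mass. We assume $\mathbb E[p]>0$, since otherwise no policy solves anything.

Let $T$ be the index of the first success on a problem. Attempt $k+1$ is needed with probability $\mathbb E[q^k]$ and is the first success with probability $\mathbb E[pq^k]$. Hence

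$$
F(\tau):=\text{pass@}\tau=\sum_{k=0}^{\tau-1}\mathbb E[pq^k],
\qquad
G(\tau):=\mathbb E[\min(T,\tau)]=\sum_{k=0}^{\tau-1}\mathbb E[q^k].
\tag{1}
$$

Let $T_\tau$ be the number of attempts up to the first success when a fresh problem is drawn after every $\tau$ failures. Problem $j+1$ is reached with probability $(1-F(\tau))^j$ and then uses $G(\tau)$ attempts on average. Summing over $j\ge0$ gives the familiar formula [4, 5]

$$
\mathbb E[T_\tau]=\frac{G(\tau)}{F(\tau)}.
\tag{2}
$$

### 3.2 A loss is never followed by a profit

For a price $r\in[0,1]$, the mean profit of attempt $k+1$ is $a_k:=\mathbb E[(p-r)q^k]$. By equation (1), for every $m\geq1$,

$$
a_0+\dots+a_{m-1}=F(m)-rG(m).
\tag{3}
$$

Multiplying $q=(1-r)-(p-r)$ by $(p-r)q^k$ and averaging gives the key identity,

$$
\boxed{\,a_{k+1}=(1-r)\,a_k-\mathbb E\big[(p-r)^2q^k\big].\,}
\tag{4}
$$

In particular, $a_k\le0$ implies $a_{k+1}\le0$.

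## 4 ReD is optimal

### 4.1 A shorter resetting interval is never worse

The main theorem of [3] is that, for every $\mathcal P$,

$$
\mathbb E[T_\tau]\le\mathbb E[T_{\tau+1}]\le\mathbb E[T],
\qquad \tau=1,2,3,\dots
\tag{5}
$$

Here $\mathbb E[T]$, the cost of a solution under STC, may be infinite. Supplementary Note 1 obtains equation (5) from equation (4) at the break-even price. It also shows that both inequalities are strict for non-degenerate $\mathcal P$.

### 4.2 The same identity covers imperfect verifiers

Now let the verifier have false-negative rate FNR and false-positive rate FPR, with $\delta:=1-\mathrm{FNR}-\mathrm{FPR}>0$. An attempt is rejected with probability

$$
q=q(p)=1-\mathrm{FPR}-\delta p\in[0,1].
$$

As in [3], a problem is closed once an answer is accepted, and it counts as solved only if that answer is correct. A *strategy* chooses which open problem to try next, using past verdicts and independent randomness.

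We say that the $n$-th attempt on a problem has *depth* $n$. Given that it is made, it solves the problem with probability

$$
\pi_n=(1-\mathrm{FNR})\,\frac{\mathbb E[pq^{n-1}]}{\mathbb E[q^{n-1}]}.
\tag{6}
$$

We leave aside the trivial case $q=0$ almost surely, in which every first attempt solves its problem.

On an infinite pool, ReD with $\tau=1$ never retries. For non-degenerate $\mathcal P$, any strategy that spends a positive mean fraction of its attempts on retries has a smaller mean reward per attempt:

$$
\mathbb E[\mathcal R]<(1-\mathrm{FNR})\,\mathbb E[p]=\mathbb E[\mathcal R_{\rm ReD}].
\tag{7}
$$

This is the imperfect-verifier theorem of [3]. Supplementary Note 2 proves it, and also shows that random resetting times cannot improve on $\tau=1$.

### 4.3 Optimality at every budget and for every pool size

Consider a pool of $N\le\infty$ problems and any verifier with $\delta>0$. For every $\mathcal P$, budget $t\geq 1$, strategy $S$ and interval $\tau$,

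$$
\text{coverage@cost}_S(t)\le\text{coverage@cost}_{\tau=1}(t),
\tag{8}
$$

$$
\text{coverage@cost}_{\rm STC}(t)\le\text{coverage@cost}_{\tau}(t).
\tag{9}
$$

Suppose that $\mathcal P$ is non-degenerate. Then equation (8) is strict if, with positive probability, $S$ tries fewer than $\min(t,N)$ distinct problems. Equation (9) is strict if $N\ge2$ and $t>\tau$.

Meir et al. obtain equation (8) by comparing success probabilities attempt by attempt. That comparison holds for an infinite pool but can fail for a finite one. With a perfect verifier and $p>0$, both ReD and STC eventually solve all $N$ problems, so STC must recover any early deficit. Supplementary Note 3 instead counts attempts by depth, which works for every $N$.

## 5 Discussion

Beyond the standard formula (2), the main theorem needs only equation (4) and the fact that a zero sum has a nonpositive term. The change of measure, the auxiliary monotone function and the covariance inequality of [3] all drop out.

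The hazard-rate route [6, 7] is also short, but it has three steps. One proves by Cauchy–Schwarz that the hazard rate decreases, rewrites equation (2) as a weighted average, and compares successive averages. Equation (4) holds at every price, so it applies directly at $r=1/\mathbb E[T_\tau]$. This removes hazard rates and Cauchy–Schwarz from the proof of equation (5), and the square displays when the inequality is strict.

The ingredients have classical sources. Replacing a ratio by a priced difference is Dinkelbach's device [12], and it appears with $r=1/\mathbb E[T]$ in [6, 8]. When $r$ is the mean of $p$ among surviving problems, equation (4) is the variance formula for selection [13] that underlies Proschan's observation. The single sign change of $a_k$ is an elementary case of variation diminishing [14]. Weighing truncated work against a monotone hazard rate, as in Supplementary Note 3, is an idea from queueing [10, 15].

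As in [3], the results assume independent attempts of equal cost, on problems that cannot be told apart in advance. With prior information about individual problems, other policies can do better [11].

## References

1. Chen, M. et al. Evaluating large language models trained on code. arXiv:2107.03374 (2021).
2. Brown, B. et al. Large language monkeys: scaling inference compute with repeated sampling. arXiv:2407.21787 (2024).
3. Meir, S., Keidar, T. D., Levi, N., Reuveni, S. & Hirshberg, B. More bang for the buck: improving the inference of large language models at a fixed budget using Reset and Discard (ReD). arXiv:2601.21522 (2026).
4. Luby, M., Sinclair, A. & Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Inf. Process. Lett.* **47**, 173–180 (1993).
5. Pal, A. & Reuveni, S. First passage under restart. *Phys. Rev. Lett.* **118**, 030603 (2017).
6. Eliazar, I. & Reuveni, S. Mean-performance of sharp restart I: statistical roadmap. arXiv:2003.14116 (2020).
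7. Proschan, F. Theoretical explanation of observed decreasing failure rate. *Technometrics* **5**, 375–383 (1963).
8. Flynn, J. M. & Pilyugin, S. S. Using restart sequences to determine beneficial first passage under restart. arXiv:2204.07422 (2022).
9. Righter, R. & Shanthikumar, J. G. Scheduling multiclass single server queueing systems to stochastically maximize the number of successful departures. *Probab. Eng. Inf. Sci.* **3**, 323–333 (1989).
10. Nuyens, M. The Foreground-Background queue: a survey. arXiv:math/0412182 (2004).
11. Bae, J. Give up to get more: priors, not policies, govern test-time compute allocation. arXiv:2611.06372 (2026).
12. Dinkelbach, W. On nonlinear fractional programming. *Manage. Sci.* **13**, 492–498 (1967).
13. Price, G. R. Selection and covariance. *Nature* **227**, 520–521 (1970).
14. Karlin, S. *Total Positivity*, Vol. I (Stanford Univ. Press, 1968).
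15. Aalto, S., Ayesta, U. & Nyberg-Oksanen, E. Two-level processor-sharing scheduling disciplines: mean delay analysis. *Proc. ACM SIGMETRICS*, 97–105 (2004).

# Supplementary Information

## Supplementary Note 1: Proof of equation (5)

*Proof.* Set $r=1/\mathbb E[T_\tau]=F(\tau)/G(\tau)\in(0,1]$. By equation (3), $a_0+\dots+a_{\tau-1}=0$, so one of these terms is nonpositive. By equation (4), so is every later term, including $a_\tau$. Hence

$$
F(\tau+1)-rG(\tau+1)=a_\tau\le0,
$$

which says that $\mathbb E[T_{\tau+1}]\ge1/r=\mathbb E[T_\tau]$.

The bound by $\mathbb E[T]$ is trivial if $\mathbb E[T]=\infty$. Otherwise $F(\tau)\to1$ and $G(\tau)\to\mathbb E[T]$, so the nondecreasing sequence $\mathbb E[T_\tau]$ has limit $\mathbb E[T]$. ∎

*Strictness.* The zero sum above is $\mathbb E[(p-r)(1+q+\dots+q^{\tau-1})]$. For non-degenerate $\mathcal P$, this forces $p<r$ with positive probability, and $q>0$ on that event. The mean square in equation (4) is therefore positive. Since $a_{\tau-1}\le0$, we get $a_\tau<0$. Thus $\mathbb E[T_\tau]$ is strictly increasing and stays strictly below $\mathbb E[T]$.

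## Supplementary Note 2: Proof of equation (7)

*Proof.* First, equation (6) holds under any strategy, conditionally on all past verdicts. To see this, draw the outcomes of all attempts on all problems in advance, and fix the strategy's own randomness. A given history then prescribes only the first few verdicts on each problem. Since problems are independent, conditioning on the history amounts, for the chosen problem, to conditioning on its own $n-1$ rejections. This gives equation (6).

Next, define $a_k=\mathbb E[(p-r)q^k]$ with $q=q(p)$. Since $q=q(r)-\delta(p-r)$, equation (4) becomes

$$
a_{k+1}=q(r)\,a_k-\delta\,\mathbb E\big[(p-r)^2q^k\big].
$$

The price $r=\pi_n/(1-\mathrm{FNR})$ makes $a_{n-1}=0$. Hence $a_n\le0$, which says that $\pi_{n+1}\le\pi_n$. Thus

$$
(1-\mathrm{FNR})\,\mathbb E[p]=\pi_1\ge\pi_2\ge\pi_3\ge\cdots.
\tag{S1}
$$

For $n=1$ the identity reads $a_1=-\delta\operatorname{Var}(p)$, so $\pi_1>\pi_2$ when $\mathcal P$ is non-degenerate. If a mean fraction $\rho>0$ of the attempts are retries, over a fixed budget or in the long run, then

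$$
\mathbb E[\mathcal R]\le(1-\rho)\pi_1+\rho\pi_2<\pi_1=\mathbb E[\mathcal R_{\rm ReD}].\qquad ∎
$$

*Random resetting times.* With a perfect verifier, equation (S1) bounds the conditional success probability of every attempt by $\mathbb E[p]$. Under any resetting rule, the first $t$ attempts therefore all fail with probability at least $(1-\mathbb E[p])^t=\Pr(T_1>t)$. Summing over $t\geq0$ shows that no rule has a mean cost below $\mathbb E[T_1]$.

## Supplementary Note 3: Proof of equations (8) and (9)

Run all strategies on the same outcomes, drawn in advance, and write $\langle\cdot\rangle$ for the average over realizations. Let $M_n$ count the attempts of depth at most $n$ among the first $t$, with $M_0=0$. Equation (6) and summation by parts give

$$
\text{coverage@cost}(t)=\sum_{n=1}^{t}\pi_n\langle M_n-M_{n-1}\rangle=\sum_{n=1}^{t}w_n\langle M_n\rangle,
\tag{S2}
$$

where $w_n=\pi_n-\pi_{n+1}$ for $n<t$ and $w_t=\pi_t$. These weights do not depend on the strategy, and they are nonnegative by equation (S1). It is therefore enough to compare $M_n$ in each realization.

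*Proof of equation (8).* Let $T^{(i)}\le\infty$ be the index of the first accepted attempt on problem $i$. That problem offers only $\min(T^{(i)},n)$ attempts of depth at most $n$. Every strategy therefore satisfies

$$
M_n\le\min\Big(t,\ \sum_{i=1}^{N}\min(T^{(i)},n)\Big).
$$

ReD with $\tau=1$ attains this bound for every $n$, because it makes all of these attempts before any deeper one. ∎

*Proof of equation (9).* Fix $n$, and call an attempt *shallow* if its depth is at most $n$ and *deep* otherwise. ReD with interval $\tau$ and STC both make $\min(t,\sum_iT^{(i)})$ attempts in total. If ReD makes no deep attempt, its $M_n$ is thus at least that of STC.

Otherwise, let $j$ be the largest index of a problem on which ReD makes a deep attempt. Since it visits problems in order, ReD has made every shallow attempt on problems $1,\dots,j$. There are two cases.

- If STC does not get past problem $j$, then ReD makes every shallow attempt that STC makes.
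- If STC gets past problem $j$, then STC makes every deep attempt that ReD makes.

The totals are equal, so in both cases ReD's $M_n$ is at least that of STC. ∎

*Strictness.* For non-degenerate $\mathcal P$ we have $w_1>0$. The count $M_1$ is the number of distinct problems tried, and it equals $\min(t,N)$ under ReD with $\tau=1$. This gives the strict case of equation (8).

For equation (9), the first problem is rejected $t$ times with probability $\mathbb E[q^t]>0$. On that event STC has $M_1=1$, whereas ReD has $M_1\ge2$ whenever $N\ge2$ and $t>\tau$.
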